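# Complex-Valued-Matrix Permanents: Hardness of Approximation for Gaussian Entries with Worst-Case Vanishing Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Permanent-of-Gaussians Conjecture states that it is #P-hard to estimate, to small relative error, the permanent of an $n\times n$ matrix $\mathbf G$ with i.i.d. standard complex Gaussian entries. We prove a smoothed version of the conjecture, in which the entries keep unit variance but have worst-case means that tend to zero.

Fix $\varepsilon\in(0,1/2)$. The task is to estimate $|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|$ within a factor $\exp(n^{1-\varepsilon})$, with probability $2/3$ over $\mathbf G$, for every given $\boldsymbol\theta$ with entries of modulus at most $n^{-1/2+\varepsilon}$. We show that it is $\mathsf{C_=P}$-hard under randomized reductions and #P-hard under $\mathsf{BPP}^{\mathsf{NP}}$ reductions. The same holds for the partition sum of the associated double-edge normal factor graph. The exponent $-1/2$ is optimal: for means at most $n^{-1/2}$, the estimate $\sqrt{n!}$ is correct within a factor $n$ with high probability. For means at most $n^{-1/2-\varepsilon}$, estimation to small relative error is equivalent to the zero-mean problem, whose hardness remains open.

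The proof stores a signed count in the integer multiplicity with which a single saddle point contributes to a contour integral. The noise changes the integrand but leaves this integer intact.

## I. Introduction

### A. Permanents

The permanent of $\boldsymbol\theta\in\mathbb C^{n\times n}$ is
$$\operatorname{perm}(\boldsymbol\theta)\triangleq\sum_{\sigma\in\mathcal S_n}\prod_{i\in[n]}\theta_{i,\sigma(i)}.$$
For non-negative entries it can be approximated in randomized polynomial time [2]. For entries of both signs, multiplicative approximation is #P-hard in the worst case [3].

The hardness argument for Boson sampling [3] needs such a statement for Gaussian matrices, and this is the Permanent-of-Gaussians Conjecture. NP-hardness would not suffice, because a classical sampler yields estimates only with the help of an NP oracle. One needs hardness beyond the polynomial hierarchy $\mathsf{PH}$.

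The worst-case proofs obtain such hardness from exact cancellation among exponentially many terms. Random entries give different terms different weights, which spoils the cancellation. Accordingly, the known average-case reductions [3]–[5] need very accurate estimates. The most robust one [5] tolerates an error of $\exp(-n^{\delta})$ times the typical value, for any fixed $\delta>0$, under a $\mathsf{BPP}^{\mathsf{NP}}$ reduction. The companion anticoncentration conjecture of [3] has been proved by Koehler and Leung [6].

### B. Double-edge normal factor graphs and vanishing means

For non-negative matrices, the sum-product algorithm (SPA) computes the Bethe approximation of the permanent [7]. Zhou and Vontobel [1] carried this approach over to complex matrices, using double-edge normal factor graphs (DE-NFGs) [8]. They observed two regimes numerically. When the phases of the entries lie in a narrow sector, the fixed-point messages have rank one. Near the zero-mean Gaussian ensemble, the messages become diagonal and the approximation ignores the phases. Their work raises the question of how far efficient approximations can remain meaningful outside the non-negative setting.

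When all entries have the *same* mean, a vanishing mean already permits approximation algorithms [9], [10], and a mean of $n^{-1/3+\varepsilon}$ suffices for polynomial time [11]. We allow the means to depend on the position, as in smoothed analysis [12].

### C. Contribution and related techniques

We construct a cancellation that survives independent noise $n^{1/2-\varepsilon}$ times larger than every entry of the matrix. This determines, up to $n^{\varepsilon}$, the size of the means at which coarse approximation becomes hard.

- For means at most $n^{-1/2}$, an estimate that ignores the phases is within a polynomial factor with high probability.
- For worst-case means at most $n^{-1/2+\varepsilon}$, no method computable in $\mathsf{PH}$ achieves the factor $\exp(n^{1-\varepsilon})$, unless $\mathsf{PH}$ collapses.

To our knowledge, this is the first hardness result beyond $\mathsf{PH}$ for constant-factor approximation of permanents with independent unit-variance Gaussian entries and bounded means. It does not prove the zero-mean conjecture or the hardness of approximate Boson sampling.

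Several ingredients have precedents. Meiburg [13] used low-rank matrices with repeated rows to obtain NP-hardness with a gap $2^{n^{1-\varepsilon}}$ for positive semi-definite permanents; see also [14]. Those permanents can be approximated with an NP oracle [15], so a different mechanism is needed here. That saddle points contribute with integer multiplicities is the content of Picard–Lefschetz theory [16]; see [17] for recent work on computing them. We use this idea, but our contour deformations are explicit. Lemma 8 is a variant of the known hardness of computing Euler characteristics [18].

### D. Notation and supplementary materials

As in [1], $\iota$ is the imaginary unit, $[n]\triangleq\{1,\dots,n\}$, and $\mathbf 1_n$ is the all-one matrix. The matrix $\mathbf G$ has i.i.d. $\mathcal{CN}(0,1)$ entries. A complex number is called rational if its real and imaginary parts are rational.

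We write $\operatorname{CT}[h]$ for the constant term of a Laurent polynomial $h$, and $\|\nu\|$ for the total variation of a complex measure $\nu$. Constants in $O(\cdot)$ are absolute. As in [3], Gaussian entries are given to algorithms with polynomially many bits. All proofs are in the appendices.

## II. DE-NFG Representation and Main Results

The DE-NFG $\mathsf N_{\mathrm{DE}}(\boldsymbol\theta,\mathbf 1_n)$ of [1], [8] has edge weights
$$\mathbf W_{i,j}=\begin{bmatrix}1&\overline{\theta_{i,j}}\\ \theta_{i,j}&|\theta_{i,j}|^2+1\end{bmatrix},$$
with rows and columns indexed by $\{0,1\}$. Its partition sum $Z(\boldsymbol\theta)$ is the sum of $\prod_{i,j}\mathbf W_{i,j}(P_{i,j},P'_{i,j})$ over all pairs of permutation matrices $P,P'$. Independence of the entries of $\mathbf G$ gives
$$Z(\boldsymbol\theta)=\mathbb E\,|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|^2=\sum_{k=0}^n k!\sum_{|I|=|J|=k}|\operatorname{perm}(\boldsymbol\theta_{I^c,J^c})|^2.\tag{1}$$
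For the second equality, expand the permanent as $\sum_{I,J}\operatorname{perm}(\mathbf G_{I,J})\operatorname{perm}(\boldsymbol\theta_{I^c,J^c})$. The subpermanents of $\mathbf G$ are orthogonal, and those of size $k$ have second moment $k!$.

**Definition 1.** An $n\times n$ matrix is *$\varepsilon$-admissible* if its rank is at most $n^\varepsilon$ and its entries are rational with modulus at most $n^{-1/2+\varepsilon}$.

An *$\varepsilon$-estimator* receives an $\varepsilon$-admissible $\boldsymbol\theta$, the matrix $\boldsymbol\theta+\mathbf G$, and a string of random bits. For every such $\boldsymbol\theta$, with probability at least $2/3$, it returns $|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|$ within a factor $\exp(n^{1-\varepsilon})$. △

A Boolean circuit is *balanced* if it accepts exactly half of its inputs. Deciding this is the canonical complete problem for $\mathsf{C_=P}$.

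**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. A deterministic polynomial-time algorithm maps every Boolean circuit $C$ to an $\varepsilon$-admissible matrix $\boldsymbol\theta$ of size $n\ge|C|$ and a real rational number $\tau$ such that, with probability at least $1-\exp(-n^{1-2\varepsilon})$,*
$$\ln|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|\ \begin{cases}\le\tau-2n^{1-\varepsilon}&\text{if $C$ is balanced,}\\ \ge\tau+2n^{1-\varepsilon}&\text{otherwise.}\end{cases}$$
*The same inequalities hold for $\frac12\ln Z(\boldsymbol\theta)$.*

*Proof.* See Appendix E. ∎

**Corollary 3** (of Thm. 2). *Let $\mathcal O$ be an $\varepsilon$-estimator, or an oracle that approximates $Z(\boldsymbol\theta)$ within a factor $\exp(n^{1-\varepsilon})$ for all $\varepsilon$-admissible $\boldsymbol\theta$. Then*
$$\mathsf{C_=P}\subseteq\mathsf{BPP}^{\mathcal O}\qquad\text{and}\qquad\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\mathsf{NP}^{\mathcal O}}.$$
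*If $\mathcal O$ is computable in polynomial time with an oracle from $\mathsf{PH}$, then $\mathsf{PH}$ collapses.*

*Proof.* See Appendix E. ∎

The last statement covers polynomially many SPA iterations followed by any efficient correction. It also covers the use of an NP oracle to select the best approximate SPA fixed point of polynomial bit length.

To see what happens on the other side of the exponent $-1/2$, let $\mathrm{GPE}(\beta)$ be the following finer problem. The input consists of a matrix $\boldsymbol\theta$ with $|\theta_{i,j}|\le n^\beta$, the matrix $\boldsymbol\theta+\mathbf G$, and an integer $q\ge2$ in unary. The output must approximate $\operatorname{perm}(\boldsymbol\theta+\mathbf G)$ to relative error $1/q$ with probability $1-1/q$. The conjecture of [3] concerns the special case $\boldsymbol\theta=\mathbf 0$, called $\mathrm{GPE}_\times$.

**Proposition 4.**

*(a) If all $|\theta_{i,j}|\le n^{-1/2}$, then $n!\le Z(\boldsymbol\theta)\le(n+1)!$. Moreover, $|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|$ is within a factor $n$ of $\sqrt{n!}$ with probability $1-O(1/n)$.*

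*(b) For fixed $\varepsilon>0$, the problems $\mathrm{GPE}(-1/2-\varepsilon)$ and $\mathrm{GPE}_\times$ are polynomial-time equivalent.*

*Proof.* See Appendix F. Both parts use [6], and part (b) is in the spirit of the reductions for equal means in [9], [11]. ∎

Thus the conjecture is equivalent to the hardness of $\mathrm{GPE}(\beta)$ for any one $\beta<-1/2$. Corollary 3 gives hardness, under $\mathsf{BPP}^{\mathsf{NP}}$ reductions, for every $\beta>-1/2$.

## III. Low-Rank Matrices under Gaussian Noise

Our matrices have few distinct rows and columns, so their permanents are constant terms.

**Definition 5.** A Laurent polynomial in $z_1,\dots,z_r$ is *split* if it is given in the form
$$f(z)=\kappa\,z_1^{-\alpha_1}\cdots z_r^{-\alpha_r}\prod_{a=1}^d\ell_a(z),\qquad\ell_a(z)=\ell_{a,0}+\sum_{j=1}^r\ell_{a,j}z_j.$$
Here $\kappa\ne0$ and $\max_j|\ell_{a,j}|\in[1/2,1]$ for every $a$. The integers $\alpha_1,\dots,\alpha_r$ and $\alpha_0\triangleq d-\sum_{j\ge1}\alpha_j$ are required to be positive.

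For an integer $K\ge1$ and $\mu>0$, let $\boldsymbol\theta(f,K,\mu)$ be the following matrix of size $n=Kd$. It has $K$ rows of each type $a\in[d]$ and $K\alpha_j$ columns of each type $j\in\{0,\dots,r\}$. Entries of type $(a,j)$ equal $\mu\ell_{a,j}$.

A *contour* is a complex measure $\nu$ on $\{z:3/4\le|z_j|\le5/4\text{ for all }j\}$ such that $\int h\,d\nu=\operatorname{CT}[h]$ for every Laurent polynomial $h$. △

The matrix $\boldsymbol\theta=\boldsymbol\theta(f,K,\mu)$ has rank at most $r+1$ and entries of modulus at most $\mu$. Grouping permutations by the column type that each row receives gives
$$|\operatorname{perm}(\boldsymbol\theta)|=V\,\bigl|\operatorname{CT}[f^K]\bigr|,\qquad V\triangleq\mu^n|\kappa|^{-K}\prod_{j=0}^r(K\alpha_j)!.\tag{2}$$

The first lemma shows that a cancellation survives the noise if it is explained by a choice of contour.

**Lemma 6.** *Let $\nu$ be a contour and let $0<\rho\le1/4$. Suppose that $|f|\le e^{-\gamma}$ at all points within $\ell^\infty$-distance $\rho$ of the support of $\nu$. Then $\boldsymbol\theta=\boldsymbol\theta(f,K,\mu)$ satisfies*
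$$Z(\boldsymbol\theta)\le V^2\|\nu\|^2\exp\Bigl(-2\gamma K+\Bigl(\frac{48rd}{\rho\mu}\Bigr)^2\Bigr).$$

*Proof.* See Appendix A. ∎

For fixed $f$, the gain $\gamma K$ is linear in $n$ and the loss is of order $\mu^{-2}$. This is the source of the threshold $\mu\approx n^{-1/2}$. The second lemma shows that noise rarely makes a permanent much smaller.

**Lemma 7.** *If $\operatorname{perm}(\boldsymbol\theta)\ne0$ and $0\le t\le2n$, then*
$$\Pr\bigl[|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|\le e^{-t}|\operatorname{perm}(\boldsymbol\theta)|\bigr]\le e^{-t^2/(8n)}.$$

*Proof.* See Appendix A. ∎

## IV. Saddle-Point Analysis: Combinatorics and Asymptotics

We need a split $f$ that is small on some contour when $C$ is balanced, and whose powers have large constant terms otherwise. We first pass from circuits to independent sets, then to a real integral, and finally to a split Laurent polynomial.

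### A. Signed counts of independent sets

For a graph $\mathsf H=([m],\mathcal E)$, let
$$N(\mathsf H)\triangleq\sum_{I\subseteq[m]\text{ independent}}(-1)^{|I|}.$$

**Lemma 8.** *From a circuit $C$ one can compute in polynomial time a graph $\mathsf H$ with $N(\mathsf H)=\pm\sum_x(-1)^{C(x)}$. In particular, $N(\mathsf H)=0$ if and only if $C$ is balanced.*

*Proof.* See Appendix B. ∎

### B. One saddle point with multiplicity $N(\mathsf H)$

If different independent sets gave different saddle points, the noise would weight them differently. We therefore route all of them through the same saddle point.

**Example 9.** The real curve $x^2y=1$ has two branches, $x>0$ and $x<0$, which can store one bit. The complex curve is connected, and the middle part of either branch can be moved onto the positive imaginary $x$-axis. Orient both branches by increasing $x$. After the move, one runs upward through $x=\iota$ and the other runs downward. So the two values of the bit contribute the same integral near $\iota$ with opposite signs, for every entire integrand. △

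We use one such curve for each vertex. Put
$$R\triangleq10^4,\qquad r\triangleq2m,\qquad\delta\triangleq m^{-5},\qquad\gamma\triangleq c\delta^2/4,$$
where $c\in(0,1)$ is an absolute rational constant fixed in Appendix C. Write $w=(x_1,y_1,\dots,x_m,y_m)\in\mathbb C^r$. Given an integer $L\ge1$, define $w=\Phi(v)$ by
$$x_j=\iota(1+\delta v_j),\qquad y_j=(1+\delta v_{m+j}/L)/x_j^2.$$

**Proposition 10.** *For all sufficiently large $m$, one can compute from $\mathsf H$, in polynomial time, an integer $L\le m^{O(1)}$ and a polynomial $S(w)$ with the following properties. It has degree $O(\log m)$, rational coefficients of modulus at most $m^{O(1)}$, and at most two variables in each monomial. Furthermore:*

*(a) $S(\Phi(v))=-\delta^2\sum_{i=1}^rv_i^2+O(m\delta^3)$ for all $v\in\mathbb C^r$ with $\|v\|_\infty\le3$.*

*(b) There is a complex measure $\nu_0$ with $\|\nu_0\|\le e^{O(m)}$ such that every entire function $F$ satisfies*
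$$\int_{[-R,R]^r}F\,dw=N(\mathsf H)\Bigl(\frac{-\iota\delta^2}{L}\Bigr)^m\int_{[-1,1]^r}\frac{F(\Phi(v))\,dv}{\prod_{j=1}^m(1+\delta v_j)^2}+\int F\,d\nu_0.\tag{3}$$

*(c) On the support of $\nu_0$ we have $\operatorname{Re}S\le-3\gamma$, and each coordinate lies in $[-R,R]$ or has modulus at most $R/4$.*

*Proof.* See Appendix C. ∎

### C. Passing to a split Laurent polynomial

We approximate $e^S$ by a product of linear factors, and we identify the box $[-R,R]^r$ with a small patch of the unit torus.

**Proposition 11.** *For all sufficiently large $m$, one can compute from $\mathsf H$, in polynomial time, a split $f$ in $r$ variables with rational data and $d\le m^{O(1)}$, and a number $\rho$ with $m^{-O(1)}\le\rho\le1/4$, such that the following holds.*

*(a) If $N(\mathsf H)=0$, there is a contour $\nu$ with $\|\nu\|\le e^{O(m)}$ such that $|f|\le e^{-\gamma}$ within $\ell^\infty$-distance $\rho$ of its support.*

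*(b) If $N(\mathsf H)\ne0$, then $|\operatorname{CT}[f^K]|\ge e^{-\gamma K/4}$ for all $K\ge m^{14}$.*

*Proof.* See Appendix D. ∎

## V. Conclusion

For unit-variance Gaussian entries with worst-case means, approximation within $\exp(n^{1-\varepsilon})$ changes from trivial to $\mathsf{C_=P}$-hard as the bound on the means grows from $n^{-1/2}$ to $n^{-1/2+\varepsilon}$. Beyond that point, a guarantee of this accuracy for an SPA-based approximation must use further structure of the means, unless $\mathsf{PH}$ collapses.

Two questions remain open. The first is whether the NP oracle in the #P-hardness reduction can be removed. The second is the zero-mean conjecture itself. By Proposition 4(a), it cannot be reached through a gap of the kind given by Theorem 2.

## Appendix A: Proofs of Lemmas 6 and 7

### A. Proof of Lemma 6

Delete $k$ rows and $k$ columns from $\boldsymbol\theta$. Suppose that $k_a$ of the deleted rows have type $a$ and that $k'_j$ of the deleted columns have type $j$. As in (2), the remaining matrix has permanent
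$$\mu^{n-k}\prod_{j=0}^r(K\alpha_j-k'_j)!\cdot\operatorname{CT}[h],\qquad h(z)=\prod_{j=1}^rz_j^{k'_j-K\alpha_j}\prod_{a=1}^d\ell_a(z)^{K-k_a}.$$

Fix $z$ in the support of $\nu$. Let $\zeta_1,\dots,\zeta_r$ be independent and uniform on the circle of radius $\rho$, and put
$$\hat\ell_a\triangleq\exp\mathbb E\ln|\ell_a(z+\zeta)|.$$
Jensen's formula gives $\hat\ell_a\ge|\ell_a(z)|$ and $\hat\ell_a\ge\rho|\ell_{a,j}|$ for each $j\ge1$. If $|\ell_{a,j}|<1/(8r)$ for all $j\ge1$, then $|\ell_{a,0}|\ge1/2$, and so $|\ell_a(z)|\ge1/4$. Hence $\hat\ell_a\ge\rho/(8r)$ in every case.

Jensen's formula also gives $\mathbb E\ln|z_j+\zeta_j|=\ln|z_j|$. Therefore
$$|\kappa|\prod_{j=1}^r|z_j|^{-\alpha_j}\prod_a\hat\ell_a=\exp\mathbb E\ln|f(z+\zeta)|\le e^{-\gamma}.$$
Bounding each $|\ell_a(z)|$ in $h$ by $\hat\ell_a$, and using $|z_j|\le2$, we obtain
$$|h(z)|\le|\kappa|^{-K}e^{-\gamma K}(16r/\rho)^k.$$

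For integers $0\le l\le p$ with $p\ge1$, we have $p!/(p-l)!\ge(p!)^{l/p}\ge(p/3)^l$. Since $\alpha_j\ge1$, it follows that
$$\prod_j(K\alpha_j-k'_j)!\le(3/K)^k\prod_j(K\alpha_j)!.$$
As $\operatorname{CT}[h]=\int h\,d\nu$, the subpermanent has modulus at most
$$V\|\nu\|e^{-\gamma K}\Bigl(\frac{48r}{\rho\mu K}\Bigr)^k.$$
Insert this into (1), use $k!\binom nk^2\le n^{2k}/k!$ and $n=Kd$, and sum over $k$. ∎

### B. Proof of Lemma 7

Let $\omega$ be uniform on the unit circle and let $0\le s\le1/2$. For $j\ge1$,
$$\Bigl|\binom{-s/2}{j}\Bigr|=\frac{s}{2j}\prod_{l=1}^{j-1}\Bigl(1+\frac{s}{2l}\Bigr)\le\frac{s}{2j}(ej)^{1/4}.$$
Parseval's identity for $(1+u\omega)^{-s/2}$ gives, for $0\le u<1$,
$$\mathbb E|1+u\omega|^{-s}\le1+\frac{\sqrt e\,s^2}{4}\sum_{j\ge1}j^{-3/2}\le e^{2s^2}.$$
Fatou's lemma extends this to $u=1$. Factoring out the larger of $|X|$ and $|Y|$, we get
$$\mathbb E|X+\omega Y|^{-s}\le e^{2s^2}|X|^{-s}\qquad\text{for all }X\ne0\text{ and }Y\in\mathbb C.$$

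Let $X_i$ be the permanent after noise has been added to the first $i$ rows of $\boldsymbol\theta$. Given the first $i-1$ rows of $\mathbf G$, the difference $X_i-X_{i-1}$ is a linear form in the $i$-th row. Its conditional law is therefore rotation invariant. By induction,
$$\mathbb E|X_n|^{-s}\le e^{2ns^2}|X_0|^{-s}.$$
Markov's inequality with $s=t/(4n)$ proves the claim. ∎

## Appendix B: Proof of Lemma 8

Introduce one variable for each input and each gate of $C$, say $p$ variables in total, and let $o$ be the output variable. Write the gate relations as a CNF formula. Its satisfying assignments correspond bijectively to the inputs of $C$. Add the clause $v\vee\bar v$ for each variable $v$.

Create one vertex for each literal and one for each clause. Join $v$ to $\bar v$, and join every clause to its literals. Finally, add a vertex $o'$ joined to $\bar o$, and one more clause vertex joined to $o'$ and $\bar o$.

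Fix an independent set $I_0$ of non-clause vertices. The clause vertices are pairwise non-adjacent. Hence the signed sum over all ways of adding clause vertices to $I_0$ equals $(-1)^{|I_0|}$ if every clause vertex has a neighbor in $I_0$, and it vanishes otherwise.

The sets $I_0$ that contribute are exactly those that contain one literal of each variable, satisfy the formula, and contain $o'$ if and only if they contain $o$. The set corresponding to the input $x$ has size $p+C(x)$. Thus $N(\mathsf H)=(-1)^p\sum_x(-1)^{C(x)}$. ∎

## Appendix C: Proof of Proposition 10

We use Runge's theorem: a function holomorphic near a compact subset of $\mathbb C$ with connected complement is a uniform limit of polynomials on that set. The polynomials may be taken to have rational coefficients. We apply the theorem only to fixed functions and sets, so the resulting polynomials are constants of the algorithm.

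### A. Two paths

Let $\Omega\triangleq\{x:1/R\le|x|\le R,\ \operatorname{Im}x\ge0\}$. For $t\in[1/2,3/2]$, let $\mathcal P_+(t)\subset\Omega$ be the path
$$\sqrt{t/R}\ \to\ e^{-3}\ \to\ \iota e^{-3}\ \to\ \iota e^{3}\ \to\ e^{3}\ \to\ R.$$
Its second and fourth pieces are quarter circles around $0$, and the others are segments. Let $\mathcal P_-(t)$ be its image under $x\mapsto-\bar x$. Both paths run upward through $\iota$.

Partition $[-R,R]^2$ into
$$B_\pm\triangleq\{(x,y)\in[-R,R]^2:\ \pm x>0,\ x^2y\in[1/2,3/2]\}$$
and the remainder $B_*$. Substitute $t=x^2y$ and apply Cauchy's theorem in $x$. For entire $F$ this gives
$$\int_{B_\pm}F\,dx\,dy=\pm\int_{1/2}^{3/2}\int_{\mathcal P_\pm(t)}F\Bigl(x,\frac{t}{x^2}\Bigr)\frac{dx}{x^2}\,dt.\tag{4}$$
The minus sign arises because $\mathcal P_-(t)$ runs from $-\sqrt{t/R}$ to $-R$.

Let $\Gamma$ be the measure $x^{-2}dx\,dt$ on the points $(x,t/x^2)$ with $x\in\iota[1-\delta,1+\delta]$, oriented upward, and $|t-1|\le\delta/L$. By (4), Lebesgue measure on $B_\pm$ acts on entire functions as
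$$\pm\Gamma+\nu_\pm,\tag{5}$$
where $\nu_\pm$ is the rest of the right-hand side of (4). All these measures have total variation $O(1)$.

On the support of $\nu_\pm$ we have $|x-\iota|\ge\delta$ or $|t-1|\ge\delta/L$. On the real pieces of the paths, both $x$ and $y$ lie in $[-R,R]$. On the other pieces, $|x|,|y|\le\frac32e^6<R/4$.

### B. A vertex polynomial

Let $u(x)\triangleq\ln(x/\iota)$, with the principal logarithm. This function is holomorphic near $\Omega$. On the imaginary segment of the paths, $u$ is real and has only one zero, a simple one at $\iota$. On the other pieces, $|\operatorname{Re}u|\ge3$ and $|\operatorname{Im}u|\le\pi/2$. Hence there is a rational $c\in(0,1)$ such that $\operatorname{Re}(u^2)\ge2c|x-\iota|^2$ on all the paths.

The function $-u(x)^2/(x-\iota)^2$ is holomorphic near $\Omega$ and equals $1$ at $\iota$. Choose a rational polynomial that is within $c$ of it on $\Omega$ and also equals $1$ at $\iota$. Multiplying by $(x-\iota)^2$ gives a polynomial $\varphi$ with
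$$\operatorname{Re}\varphi(x)\le-c|x-\iota|^2\ \text{ on all the paths},\qquad\varphi(x)=(x-\iota)^2+O(|x-\iota|^3)\ \text{ near }\iota.\tag{6}$$

### C. An edge polynomial

Choose a rational polynomial $\tilde u$ within $1/4$ of $u$ on $\Omega$. For $x,x'\in\Omega$, consider two cases:

1. $\arg x+\arg x'\le3\pi/2$. Then $\operatorname{Im}(\tilde u(x)+\tilde u(x'))\le\pi/2+1/2$.
2. Both $x$ and $x'$ are negative reals. Then $\operatorname{Im}(\tilde u(x)+\tilde u(x'))\ge\pi-1/2$.

The two sets of values lie in disjoint closed rectangles. A further application of Runge's theorem gives a rational polynomial $\chi_0(x,x')$ that is within $1/10$ of $0$ in case 1 and within $1/10$ of $1$ in case 2.

Put $b\triangleq\lceil20\log_2m\rceil$ and
$$A(s)\triangleq\sum_{i=b+1}^{2b+1}\binom{2b+1}{i}s^i(1-s)^{2b+1-i}.$$
We have $A(s)+A(1-s)=1$. For $|s|\le1/10$,
$$|A(s)|\le4^b(0.1)^{b+1}(1.1)^b\le2^{-b}.$$
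Thus $\chi\triangleq A\circ\chi_0$ satisfies
$$|\chi|\le m^{-20}\ \text{ in case 1},\qquad|\chi-1|\le m^{-20}\ \text{ in case 2}.\tag{7}$$
Its degree is $O(\log m)$, and the moduli of its coefficients sum to at most $e^{O(b)}=m^{O(1)}$.

### D. The polynomial $S$

Define
$$S(w)\triangleq\sum_{j=1}^m\varphi(x_j)-m^2\sum_{\{i,j\}\in\mathcal E}\chi(x_i,x_j)-L^2\sum_{j=1}^m(x_j^2y_j-1)^2.$$
Take $L$ to be a fixed power of $m$ so large that, on $[-R,R]^r$, the first two terms together have modulus at most $L^2/4-1$. The claims about the degree and the coefficients are then immediate.

Part (a) follows from (6) and (7). Indeed, at $\Phi(v)$ every edge is in case 1, so the edge terms contribute at most $m^{-16}\le m\delta^3$.

For (b) and (c), partition $[-R,R]^r$ into the $3^m$ sets $B_{s_1}\times\dots\times B_{s_m}$, where $s\in\{+,-,*\}^m$. Put $I(s)\triangleq\{j:s_j=-\}$.

*Some $s_j$ equals $*$.* Then $(x_j^2y_j-1)^2\ge1/4$, so $\operatorname{Re}S\le-1$. We include Lebesgue measure on this set in $\nu_0$.

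*No $s_j$ equals $*$, and $I(s)$ is not independent.* Every edge is in case 1 or case 2, and at least one is in case 2. Hence
$$\operatorname{Re}S\le O(m)-m^2+m^{-16}\le-1.$$
We again include Lebesgue measure on this set in $\nu_0$.

*No $s_j$ equals $*$, and $I(s)$ is independent.* Apply (5) at one vertex at a time and expand the product. One term is $(-1)^{|I(s)|}\Gamma^{\otimes m}$. We include all other terms in $\nu_0$.

On the supports of these other terms, every edge has an endpoint on a path $\mathcal P_+$, so every edge is in case 1. Each $t_j=x_j^2y_j$ is real. At least one vertex has $|x_j-\iota|\ge\delta$ or $|t_j-1|\ge\delta/L$. By (6) and (7),
$$\operatorname{Re}S\le-c\delta^2+m^{-16}\le-3\gamma.$$

Summing over $s$, the coefficient of $\Gamma^{\otimes m}$ is $N(\mathsf H)$, and $\|\nu_0\|\le e^{O(m)}$. In the coordinates $v$,
$$\frac{dx_j\,dt_j}{x_j^2}=\frac{-\iota\delta^2}{L}\cdot\frac{dv_j\,dv_{m+j}}{(1+\delta v_j)^2}.$$
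This gives (3). ∎

## Appendix D: Proof of Proposition 11

Put $\xi\triangleq m^{-20}$. Each parameter below depends only on parameters chosen before it. Functions such as $e^{\iota\eta w}$ are applied coordinatewise.

### A. Replacing $e^S$ by linear factors

For $0\le l\le p$ we have the identity
$$x^{p-l}y^l=\frac{1}{(p+1)\binom pl}\sum_{\omega^{p+1}=1}\omega^{-l}(x+\omega y)^p.$$
It lets us write $S=c_0+\sum_kc_k\lambda_k(w)^{p_k}$ with polynomially many non-zero terms. Here $1\le p_k\le O(\log m)$, and each $\lambda_k$ has the form $w_i$ or $w_i+\omega w_j$ with $i\ne j$. Choose an integer $M\le m^{O(1)}$ with
$$M\ge1+|c_0|+\sum_k|c_k|(4R)^{p_k}.$$
Put $Q\triangleq M^2/\xi$ and
$$P(w)\triangleq e^{c_0}\prod_k\bigl(1+c_k\lambda_k(w)^{p_k}/Q\bigr)^Q.$$
Each bracket is a polynomial in one linear form. So $P$ is a constant times a product of $D\le m^{O(1)}$ affine-linear factors.

Since $|\ln(1+s)-s|\le|s|^2$ for $|s|\le1/2$, we have $P=e^{S+O(\xi)}$ on $\|w\|_\infty\le2R$. We also have $|P(w)|\le e^M\max(1,\|w\|_\infty)^D$ everywhere.

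Let $J$ be a large fixed even power of $m$, and put
$$\eta\triangleq\frac{2}{R\sqrt J},\qquad g(z)\triangleq P\Bigl(\frac{z_1-1}{\iota\eta},\dots,\frac{z_r-1}{\iota\eta}\Bigr).$$
For $|w_i|\le R+1$ we have $(e^{\iota\eta w_i}-1)/(\iota\eta)=w_i+O(\eta)$. The gradient of $S$ is polynomially bounded on $\|w\|_\infty\le2R$. Hence, if $J$ is large enough,
$$g(e^{\iota\eta w})=e^{S(w)+O(\xi)}\quad(\|w\|_\infty\le R+1),\qquad|g(z)|\le e^T\quad(\|z\|_\infty\le2),\tag{8}$$
where $T\triangleq M+D\ln(3/\eta)\le m^{O(1)}$.

### B. Suppressing the rest of the torus

Choose $b'=O(\log m)$ with $2^{b'}\ge\max(2/\xi,T+2)$. In one variable, define
$$Y(z)\triangleq1-\Bigl(\frac{z+2+z^{-1}}{4}\Bigr)^J,\qquad U\triangleq1-Y^{b'},\qquad\Pi\triangleq U^{4^{b'}}.$$
A tilde denotes the substitution $z=e^{\iota\eta w}$. Thus
$$\tilde Y(w)=1-\cos^{2J}\bigl(w/(R\sqrt J)\bigr).$$

As $J\to\infty$, the function $\tilde Y$ tends to $1-e^{-w^2/R^2}$ uniformly on $|w|\le R/3$. Since $e^{1/9}-1<1/8$, we have $|\tilde Y|\le1/8$ on this disc for large $m$. Consequently,
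$$|\ln\tilde\Pi(w)|\le2\cdot4^{b'}8^{-b'}\le\xi\qquad(|w|\le R/3).\tag{9}$$

For real $w_0$ we have $0\le\tilde Y(w_0)\le1$. If $R\le|w_0|\le\pi/\eta$, then $\tilde Y(w_0)\ge1/2$, because $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$.

The Laurent polynomial $U$ has exponents between $-b'J$ and $b'J$, and $|U|\le1$ on the unit circle. The maximum principle gives $|\tilde U(w)|\le e^{b'J\eta|\operatorname{Im}w|}$. By Cauchy's estimate, there is $\rho'$ with $m^{-O(1)}\le\rho'\le1$ such that $|\tilde U(w)-\tilde U(w_0)|\le8^{-b'}$ whenever $w_0$ is real and $|w-w_0|\le\rho'$. For such $w$,
$$|\tilde\Pi(w)|\le\exp\bigl(2^{-b'}-4^{b'}\tilde Y(w_0)^{b'}\bigr)\le\begin{cases}e^{\xi}&\text{always,}\\ e^{\xi-T-2}&\text{if }R\le|w_0|\le\pi/\eta.\end{cases}\tag{10}$$
We decrease $\rho'$ by a polynomial factor so that, within $\|w\|_\infty\le R+1$, the polynomial $S$ varies by at most $\xi$ over $\ell^\infty$-distance $\rho'$. Put $\rho\triangleq\eta\rho'/4$.

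### C. The Laurent polynomial $f$

Let $f_0(z)\triangleq g(z)\prod_{i=1}^r\Pi(z_i)$. After its factors are rescaled, $f_0$ is split with
$$\alpha_1=\dots=\alpha_r=b'J4^{b'},\qquad d=D+2r\alpha_1\le m^{O(1)},\qquad\alpha_0=D+r\alpha_1.$$

The factors of $g$ are given by radicals and roots of unity. So are the zeros of $U$, which solve $((z+2+z^{-1})/4)^J=1-\omega$ with $\omega^{b'}=1$. All factors can therefore be computed to polynomially many bits in polynomial time. The constant $\kappa$ satisfies $|\ln|\kappa||\le m^{O(1)}$.

Scale each factor so that its largest coefficient has modulus close to $3/4$. Then round the coefficients and $\kappa$ to sufficiently many bits, still polynomially many. This gives a split $f$ with rational data such that
$$|f-f_0|\le2^{-m}\qquad\text{whenever }1/2\le|z_i|\le2\text{ for all }i.\tag{11}$$

For a Laurent polynomial $h$, the function $F(w)=h(e^{\iota\eta w})$ is entire, and
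$$\operatorname{CT}[h]=\Bigl(\frac{\eta}{2\pi}\Bigr)^r\int_{[-\pi/\eta,\pi/\eta]^r}F\,dw.$$
Applying (3) on $[-R,R]^r$ gives
$$\operatorname{CT}[h]=N(\mathsf H)\,a_m\int_{[-1,1]^r}\frac{h(e^{\iota\eta\Phi(v)})\,dv}{\prod_{j=1}^m(1+\delta v_j)^2}+\int h\,d\nu,\tag{12}$$
where $a_m\triangleq(\eta/2\pi)^r(-\iota\delta^2/L)^m$. The measure $\nu$ is the image under $w\mapsto e^{\iota\eta w}$ of $(\eta/2\pi)^r(\nu_0+\nu_1)$, where $\nu_1$ is Lebesgue measure on the rest of the large cube.

We have $|a_m|\ge m^{-O(m)}$ and $\|\nu\|\le e^{O(m)}$. By Proposition 10(c), the support of $\nu$ lies in the region $3/4\le|z_i|\le5/4$.

Any point within distance $\rho$ of that support has the form $e^{\iota\eta w}$, with $w$ within distance $\rho'$ of the support of $\nu_0$ or of $\nu_1$.

- Near the support of $\nu_0$, Proposition 10(c) and (8)–(10) give $|f_0|\le e^{-3\gamma+O(m\xi)}\le e^{-2\gamma}$.
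- Near the support of $\nu_1$, (8) and (10) give $|f_0|\le e^{T}e^{r\xi-T-2}\le e^{-1}$.

By (11), $|f|\le e^{-\gamma}$ at all these points, whatever the value of $N(\mathsf H)$. If $N(\mathsf H)=0$, then (12) says that $\nu$ is a contour. This proves part (a).

### D. The contribution of the saddle point

**Lemma 12.** *Let $r$ be sufficiently large. Let $\psi$ be holomorphic near the polydisc $\|v\|_\infty\le3$ in $\mathbb C^r$, with $|\psi|\le r^{-3}$ on it. Put $\Xi(v)\triangleq-\sum_iv_i^2+\psi(v)$. Then, for every $\Lambda\ge r^3$,*
$$\Bigl|\int_{[-1,1]^r}e^{\Lambda\Xi(v)}dv\Bigr|\ge e^{-\Lambda/r}.$$

*Proof.* On $\|v\|_\infty\le2$, Cauchy's estimates give $|\partial_i\psi|\le r^{-3}$ and $|\partial_i\partial_j\psi|\le2r^{-3}$. By Brouwer's theorem, the map $v\mapsto\nabla\psi(v)/2$ has a fixed point $v^*$ with $\|v^*\|_\infty\le r^{-3}$. It is a critical point of $\Xi$, and $|\Xi(v^*)|\le2r^{-3}$.

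Translate the cube by $v^*$, one coordinate at a time. Cauchy's theorem produces $2r$ boundary terms, of total measure at most $2^r$. On each of them, one coordinate is within $r^{-3}$ of $\pm1$, and all imaginary parts have modulus at most $r^{-3}$. Hence $\operatorname{Re}\Xi\le-1/2$ there.

For real $v\in[-1,1]^r$, Taylor's theorem gives
$$\Xi(v^*+v)=\Xi(v^*)-\|v\|_2^2+E(v),\qquad|E(v)|\le r^{-2}\|v\|_2^2.$$
Using $|e^s-1|\le e^{|s|}-1$, we obtain
$$\int_{[-1,1]^r}e^{-\Lambda\|v\|_2^2}\bigl|e^{\Lambda E(v)}-1\bigr|\,dv\le\bigl((1-r^{-2})^{-r/2}-1\bigr)\Bigl(\frac\pi\Lambda\Bigr)^{r/2}\le\frac14\Bigl(\frac\pi\Lambda\Bigr)^{r/2}.$$
On the other hand, the integral of $e^{-\Lambda\|v\|_2^2}$ over the cube is at least $\frac34(\pi/\Lambda)^{r/2}$. The original integral therefore has modulus at least
$$\tfrac12(\pi/\Lambda)^{r/2}e^{-2\Lambda/r^3}-2^re^{-\Lambda/2}.$$
For large $r$ and $\Lambda\ge r^3$, this exceeds $e^{-\Lambda/r}$. ∎

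Now let $K\ge m^{14}$. For $\|v\|_\infty\le3$, the coordinates of $\Phi(v)$ have modulus at most $2$. Proposition 10(a), together with (8), (9) and (11), shows that
$$\frac{f(e^{\iota\eta\Phi(v)})^K}{\prod_{j=1}^m(1+\delta v_j)^2}=\exp\Bigl(K\delta^2\Bigl(-\sum_iv_i^2+\psi(v)\Bigr)\Bigr),$$
where $\psi$ is holomorphic and
$$|\psi|\le O\Bigl(m\delta+\frac{m\xi+2^{-m}}{\delta^2}+\frac{m}{K\delta}\Bigr)=O(m^{-4})\le r^{-3}.$$
Lemma 12 applies with $\Lambda=K\delta^2\ge m^4$. For large $m$ we have $\Lambda/r\le\gamma K/8$.

If $N(\mathsf H)\ne0$, then $|N(\mathsf H)|\ge1$. Equation (12) with $h=f^K$ gives
$$|\operatorname{CT}[f^K]|\ge m^{-O(m)}e^{-\gamma K/8}-e^{O(m)}e^{-\gamma K}\ge e^{-\gamma K/4},$$
because $\gamma K\ge cm^4/4$. This proves part (b). ∎

## Appendix E: Proofs of Theorem 2 and Corollary 3

### A. Proof of Theorem 2

Decreasing $\varepsilon$ strengthens the theorem, so we may assume that $\varepsilon$ is rational. Pad $C$ with redundant gates so that the graph $\mathsf H$ of Lemma 8 has $m\ge|C|$ vertices, with $m$ sufficiently large. Let $f$ and $\rho$ be given by Proposition 11.

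Let $K\ge m^{14}$ be a power of $m$, and put $n\triangleq Kd$. Let $\mu$ be a power of two between $\frac12n^{-1/2+\varepsilon}$ and $n^{-1/2+\varepsilon}$. Set
$$\boldsymbol\theta\triangleq\boldsymbol\theta(f,K,\mu),\qquad\Delta\triangleq\gamma K=\gamma n/d.$$
The numbers $r$, $d$, $1/\gamma$ and $1/\rho$ are bounded by powers of $m$ that do not depend on $K$. We can therefore choose the exponent of $K$, depending only on $\varepsilon$, so that
$$r+1\le n^\varepsilon,\qquad\Delta\ge32n^{1-\varepsilon},\qquad m^2+\frac12\Bigl(\frac{48rd}{\rho\mu}\Bigr)^2\le\frac\Delta8.$$
In particular, $\boldsymbol\theta$ is $\varepsilon$-admissible. Let $\tau$ be a rational number within $1$ of $\ln V-\Delta/2$. Both $\boldsymbol\theta$ and $\tau$ are computable in polynomial time.

*Suppose that $C$ is balanced.* Proposition 11(a) and Lemma 6 give $\frac12\ln Z(\boldsymbol\theta)\le\ln V-7\Delta/8$. By (1) and Markov's inequality,
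$$\ln|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|\le\ln V-5\Delta/8,$$
except with probability at most $e^{-\Delta/2}$.

*Suppose that $C$ is not balanced.* Proposition 11(b), (1) and (2) give
$$\tfrac12\ln Z(\boldsymbol\theta)\ge\ln|\operatorname{perm}(\boldsymbol\theta)|\ge\ln V-\Delta/4.$$
By Lemma 7 with $t=\Delta/8$,
$$\ln|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|\ge\ln V-3\Delta/8,$$
except with probability at most $e^{-\Delta^2/(512n)}$.

In both cases the exceptional probability is at most $\exp(-n^{1-2\varepsilon})$. The distance from $\tau$ is at least $\Delta/8-1\ge2n^{1-\varepsilon}$. ∎

### B. Proof of Corollary 3

To decide whether $C$ is balanced, compute $\boldsymbol\theta$ and $\tau$, sample $\mathbf G$, and compare the logarithm of the estimate with $\tau$. For an oracle that approximates $Z$, compare half the logarithm with $\tau$. The answer is correct with probability at least $2/3-o(1)$, and a majority vote amplifies this. Hence $\mathsf{C_=P}\subseteq\mathsf{BPP}^{\mathcal O}$.

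A circuit on $p$ bits accepts exactly $k$ inputs if and only if the following circuit on $p+1$ bits is balanced. When the extra bit is $0$, it runs the given circuit. When the extra bit is $1$, it accepts the first $2^p-k$ strings. A $\mathsf P^{\#\mathsf P}$ computation can thus be simulated by guessing all oracle answers and verifying each one with a balancedness test.

Amplify the test until, by a union bound, a single random string is correct with probability at least $2/3$ for all circuits of the relevant polynomial size. Once this string has been drawn, the simulation is one $\mathsf{NP}^{\mathcal O}$ query. This proves the second inclusion.

If $\mathcal O$ is computable with an oracle from $\mathsf{PH}$, it follows that $\mathsf P^{\#\mathsf P}$ lies in a fixed level of $\mathsf{PH}$. Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [19] then gives the collapse. ∎

## Appendix F: Proof of Proposition 4

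We use the complex case of [6, Thm. 4.1]: for every fixed $\boldsymbol\theta$ and every $t>0$,
$$\Pr\bigl[|\operatorname{perm}(\boldsymbol\theta+\mathbf G)|\le t\sqrt{n!}\bigr]\le nt^2.\tag{13}$$

Suppose that $|\theta_{i,j}|\le\lambda/\sqrt n$, and write $\operatorname{perm}(\mathbf G+s\boldsymbol\theta)=\sum_{k=0}^nc_ks^k$. The $c_k$ are orthogonal, $\mathbb E|c_0|^2=n!$, and as in (1),
$$\mathbb E|c_k|^2\le(n-k)!\binom nk^2(k!)^2\frac{\lambda^{2k}}{n^k}\le n!\,\lambda^{2k}.\tag{14}$$

(a) The bounds on $Z$ follow from (14) with $\lambda=1$. Markov's inequality and (13) with $t=1/n$ give the remaining claim.

(b) Since $\mathrm{GPE}_\times$ is a special case, only one direction needs a proof. Put $\lambda=n^{-\varepsilon}$. We may assume that $\lambda\le1/2$, since otherwise $n$ is bounded.

Let $p\triangleq(nq)^{10}$, and let $k_0$ be the least integer with $\lambda^{k_0}\le1/p$. Then $n^{k_0}\le np^{1/\varepsilon}$, so $q'\triangleq p^2n^{k_0}$ is polynomial in $n$ and $q$.

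Recover $\mathbf G$ from the input. For each $(n+1)$-th root of unity $\omega$, query the $\mathrm{GPE}_\times$ oracle on $\mathbf G+\omega\boldsymbol\theta/n$ with parameter $q'$. The shift has Frobenius norm at most $1$. Hence the density of each query with respect to the law of $\mathbf G$ has second moment at most $e^2$. By the Cauchy–Schwarz inequality, each query fails with probability at most $e/\sqrt{q'}$.

By (14), each queried permanent has modulus at most $p\sqrt{n!}$, except with probability $2/p^2$. Outside these events, a discrete Fourier transform gives every $c_k$ to within $n^kp\sqrt{n!}/q'$. It therefore gives $\sum_{k<k_0}c_k$ to within $\sqrt{n!}/p$.

By (14) again, the remaining sum $\sum_{k\ge k_0}c_k$ has modulus at most $\sqrt{n!/p}$, except with probability $2/p$. So we obtain $\operatorname{perm}(\boldsymbol\theta+\mathbf G)$ to within $2\sqrt{n!/p}$. By (13), this is a relative error of at most $1/q$, except with probability $4nq^2/p$. The exceptional probabilities sum to less than $1/q$. ∎
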